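\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Role of Third-Order Smoothness in Escaping Saddle Points\\
of Stochastic Bilevel Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
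\maketitle

\begin{abstract}
The usual guarantees for escaping saddle points in nonconvex-strongly-convex
bilevel optimization assume that the lower-level third derivative is
$\nu$-Lipschitz. Huang, Chen, Ji, Ma and Lai introduced this assumption to make
the Hessian of the hyper-objective $\Phi$ Lipschitz, and obtained a stochastic
complexity polylogarithmic in the dimension $d$. We show that the assumption
cannot be replaced by that consequence. Suppose that $\nabla^2\Phi$ is
$O(1)$-Lipschitz, every sample has an $O(1)$-Lipschitz gradient and Hessian,
samples can be reused, and the oracle returns derivatives of all orders. Finding
an $\eps$-local minimum still takes
\[
\tilde\Omega\big(\eps^{-2}\min\{\nu^2,\ (\nu d)^{2/3},\ d\eps^{-1/2}\}\big)
\]
calls. With no bound on $\nu$, the cost is therefore linear in $d$, although it
is at most polylogarithmic for first-order stationarity, for noiseless problems
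and for single-level problems. We also give an algorithm that matches all three
regimes up to logarithms, provided the lower-level dimension and $1/\eps$ are at
most a small power of $\min\{\nu^2,d\}$.
\end{abstract}

\section{Introduction}

Hyperparameter tuning, data reweighting and meta-learning all lead to stochastic
bilevel problems of the form
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ \Phi(x):=f(x,y^*(x)),\qquad
y^*(x)=\argmin_{y\in\R^n}g(x,y),
\end{equation}
where $f=\E_\zeta F(\cdot\,;\zeta)$, $g=\E_\zeta G(\cdot\,;\zeta)$, and $g$ is
strongly convex in $y$. The hypergradient is
\begin{equation}\label{eq:aid}
\nabla\Phi(x)=\nabla_xf-\nabla^2_{xy}g\,v,\qquad v=(\nabla^2_yg)^{-1}\nabla_yf,
\end{equation}
with all derivatives taken at $(x,y^*(x))$. Approximate implicit differentiation
(AID) evaluates it by solving iteratively for $y^*(x)$ and $v$. A small
hypergradient does not exclude a saddle point, so one asks for more.

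\begin{definition}[$\eps$-local minimum]\label{def:min}
Let $\nabla^2\Phi$ be $\rho_\phi$-Lipschitz. A point $x$ is an $\eps$-local
minimum if $\|\nabla\Phi(x)\|\le\eps$ and
$\lambda_{\min}(\nabla^2\Phi(x))\ge-\sqrt{\rho_\phi\eps}$.
\end{definition}

Huang et al.~\cite{huang} find such a point with $\tO(\eps^{-4})$ stochastic
oracle calls, where $d$ enters only through logarithms. Their method, stocBiO
with iNEON, searches for negative curvature on a frozen mini-batch. They assume
that the third derivatives of $G$ are Lipschitz with some constant $\nu$. As
their Remarks 2.2 and 2.3 explain, this serves to bound $\rho_\phi$, and the
algorithms never compute a third derivative.

This suggests assuming only that $\rho_\phi$ is bounded. Without noise that is
enough: the proof of \cite[Theorem 2.5]{huang} uses $\nu$ only through
$\rho_\phi$. With noise and a single level it is also enough, because perturbed
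SGD needs Lipschitz sample gradients but a Lipschitz Hessian only for the
population objective \cite{jin21}. This paper shows that the improvement is
impossible when noise and two levels occur together, and determines the cost.

\subsection{Our Contributions}

All problem constants other than $\nu$ are fixed, including $\rho_\phi$ and the
condition number. Put
\begin{equation}\label{eq:N}
\cN(D)=\eps^{-1}\min\big\{\nu^2,\ (\nu D)^{2/3},\ D\eps^{-1/2}\big\}.
\end{equation}
The active term changes at $\nu=\sqrt D$ and at $\nu=\sqrt D\,\eps^{-3/4}$.

\begin{itemize}
\item[(i)] Every randomized algorithm needs $\tilde\Omega(\cN(d)/\eps)$ oracle
calls to find an $\eps$-local minimum (Theorem~\ref{thm:lower}). For large $\nu$
this is $\Omega(d\eps^{-5/2}/\log d)$. The hard instances have a noiseless upper
level and only $O(\log d)$ lower-level variables.
\item[(ii)] Working longer on a small batch does not help. An algorithm that
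makes $Q$ calls needs $\Omega(\cN(d/\log Q))$ \emph{distinct} samples. For large
$\nu$, even $\exp(\sqrt d)$ calls leave a requirement of
$\Omega(\sqrt d\,\eps^{-3/2})$ samples.
\item[(iii)] An algorithm using only gradients and Hessian- and Jacobian-vector
products finds an $\eps$-local minimum in $\tO(\cN(d)/\eps+(n/\eps)^{C})$ calls
(Theorem~\ref{thm:upper}). Hence every exponent in (i) is optimal.
\end{itemize}

\subsection{Related Work}

\textbf{Escaping Saddle Points.} With Lipschitz sample gradients, single-level
problems admit the rates $\tO(\eps^{-4})$ \cite{jin21} and, with Lipschitz sample
Hessians, $\tO(\eps^{-3})$ \cite{spider}. Lower bounds for stochastic
second-order oracles appear in \cite{arjevani}. For smooth reusable samples,
\cite{reuse} proves that $\tilde\Theta(\eps^{-3})$ is optimal. All these rates are
at most polylogarithmic in $d$.

\textbf{Inexact Oracles.} The closest earlier work is by Jin, Liu, Ge and Jordan
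\cite{jin18}. They show that local minima can be found with polynomially many
queries under adversarial function-value errors of size $\eps^{3/2}/d$, and that
this threshold is sharp up to logarithms. We take from them the idea of hiding a
direction by flattening a function on a thin slab, and the use of Gaussian
smoothing. In our model there is no adversarial error: the oracle gives exact
derivatives of unbiased smooth samples. The new point is that statistical
uncertainty about $y^*(x)$ can produce the same flattening.

\textbf{Bilevel Optimization.} Stationary points of \eqref{eq:problem} can be
found at a cost independent of $d$ and $\nu$ \cite{ghadimi,ji}. The faster
methods for local minima in \cite{yang23,chenma,yang26} retain the third-order
assumption of \cite{huang}. The lower bounds in \cite{kwon,chenji,pan,wu} concern
first-order stationarity and its dependence on accuracy, conditioning and
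smoothness. We know of no earlier bound showing a polynomial dependence on $d$
for smooth reusable samples and a Hessian-Lipschitz hyper-objective.

\textbf{Notation.} Norms are Euclidean or operator norms. The letters $c,C$ denote
positive constants that depend at most on the number $\Lambda$ below and may
change from line to line. The symbols $\tO,\tilde\Omega,\tilde\Theta$ also hide
powers of $\log(dn\nu/\eps)$. We write $\lambda=\sqrt{\Lambda\eps}$ and assume
$\lambda\le1$.

\section{Lower Bound for Escaping Saddle Points}\label{sec:lower}

\subsection{Complexity Analysis}

Fix $\Lambda\ge\Lambda_0$, where $\Lambda_0$ is a large absolute constant, and
let $\nu\ge\Lambda$.

\begin{assumption}\label{ass}
For every $\zeta$, the functions $F=F(\cdot\,;\zeta)$ and $G=G(\cdot\,;\zeta)$
satisfy (i)--(iii), and the population problem satisfies (iv) and (v).
\begin{itemize}
\item[(i)] $G$ is $\Lambda^{-1}$-strongly convex in $y$.
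\item[(ii)] $F,\nabla F,\nabla^2F,\nabla G,\nabla^2G$ are $\Lambda$-Lipschitz in
$(x,y)$.
\item[(iii)] $\nabla^3G$ is $\nu$-Lipschitz in $(x,y)$.
\item[(iv)] $\E\|\nabla G-\nabla g\|^2\le\Lambda^2$ everywhere,
$\|y^*(0)\|\le\Lambda$, and $\Phi(0)-\inf\Phi\le\Lambda$.
\item[(v)] $\nabla^2\Phi$ is $\Lambda$-Lipschitz. We take $\rho_\phi=\Lambda$ in
Definition~\ref{def:min}.
\end{itemize}
\end{assumption}

\begin{remark}
These conditions imply Assumptions 4.3 and 4.4 of \cite{huang}. Theorem 4.5 there
uses a worst-case value of $\rho_\phi$ that grows linearly with $\nu$. To reach
our curvature tolerance $\lambda$, it must be run at accuracy of order
$\eps/\nu$, which costs a power of $\nu$. The question is whether (v) removes
that cost.
\end{remark}

Let $\zeta_1,\zeta_2,\dots$ be independent samples. An \emph{oracle call} chooses
any index $i$, old or new, and any point $(x,y)$. In this section the instances
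are $C^\infty$, and the call returns the values and all derivatives of
$F(\cdot\,;\zeta_i)$ and $G(\cdot\,;\zeta_i)$ at that point. Algorithms may be
adaptive and randomized and may output any point. Budgets are hard caps, enforced
whatever answers are received.

\begin{theorem}[\textbf{Lower Bound}]\label{thm:lower}
Let $\eps\le c$, let $Q\ge d$ be an integer, and put $D=d/\log Q$. Suppose that
$D\ge C\eps^{-2}$ and $n\ge6\log Q$. There is a distribution over instances
satisfying Assumption~\ref{ass} with the following property. If an algorithm
makes at most $Q$ calls and either
\begin{itemize}
\item[(a)] makes at most $c\,\cN(D)/\eps$ calls, or
\item[(b)] uses at most $c\,\cN(D)$ distinct samples,
\end{itemize}
then its output is an $\eps$-local minimum with probability at most $1/Q$.
\end{theorem}

Taking $Q=d^3$, which exceeds $\cN(D)/\eps$, gives the next statement.

\begin{corollary}\label{cor:lower}
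Let $\eps\le c$, $d/\log d\ge C\eps^{-2}$ and $n\ge18\log d$. Finding an
$\eps$-local minimum with probability $2/3$ takes
$\Omega(\cN(d/\log d)/\eps)$ calls. This is $\Omega(\nu^2\eps^{-2})$ for
$\nu\le\sqrt{d/\log d}$, and $\Omega(d\eps^{-5/2}/\log d)$ for
$\nu\ge\sqrt d\,\eps^{-3/4}$.
\end{corollary}

\subsection{Proof sketch}\label{sec:construction}

The hyper-objective has about $1/\eps$ successive saddle points, at constant
distance from one another, as in the example of Du et al.~\cite{du}. Each has one
easily missed direction of negative curvature, present only within distance about
$\sqrt\eps$. A query in that ball has overlap at most $w\approx\sqrt{\eps/d}$ with
the unknown direction. On the slab of width $w$, the negative curvature changes
$\Phi$ by only about $\eps^{3/2}/d$.

We let the lower level produce this small change, and only when $y$ is within
$\delta$ of an unknown \emph{key}. The exact solution $y^*(x)$ sits on the key, so
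$\Phi$ is smooth. A Lipschitz Hessian of $g$ permits
$\delta^2\approx\eps^{3/2}/d$, and the value of $\nu$ may force $\delta$ to be
larger. The key is the mean of the noise, so finding it takes $\delta^{-2}$
samples at each saddle point. Random directions and staged simulation are used as
in \cite{carmon}, and noise localized to a stage as in \cite{reuse}.

\paragraph{Parameters.}
Let $K$ be a large absolute constant, and set
\begin{gather*}
\gamma=4\lambda,\qquad T=\lfloor\gamma^{-2}\rfloor,\qquad R=K/\gamma,\qquad
\eta=6/\sqrt D,\qquad \nu'=\nu/\Lambda,\\
w=\max\{\gamma/\nu',\,3K\gamma\eta\},\qquad
\delta=\max\{(\gamma w^2)^{1/2},\,(\gamma w^2/\nu')^{1/3}\}.
\end{gather*}
The hypotheses of Theorem~\ref{thm:lower} make $\gamma$ smaller than any
prescribed absolute constant and give
\begin{equation}\label{eq:par}
2K\gamma\le\tfrac1{16},\quad 2R\eta<\gamma,\quad T\eta^2\le\tfrac34,\quad
T\le\tfrac d2,\quad \delta\le w\le\gamma,\quad \delta^{-2}\asymp\cN(D).
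\end{equation}
The last relation follows from $w^{-2}\asymp\min\{\nu^2,D\}/\eps$.

\paragraph{Scalar functions.}
Fix the following $C^\infty$ functions.
\begin{itemize}
\item $\chi$ is even and nonincreasing on $[0,\infty)$, with $\chi=1$ on $[0,1]$
and $\chi=0$ on $[2,\infty)$.
\item $p$ is odd, with $p(t)=t$ on $[0,1]$, $1\le p(t)\le t$ on $[1,2]$,
$p(t)=3-t$ on $[2,4]$, $-2\le p\le-1$ on $[4,5]$, and $p=-2$ on $[5,\infty)$.
\item $b(0)=0$ and $b'(t)=2t\chi(t/4)$, so that $0\le b(t)\le\min\{t^2,64\}$.
\item $h(t)=t^2/2$ on $[0,1]$, $h'$ is nondecreasing, and $h'=2$ on $[3,\infty)$.
\end{itemize}
Put $\beta(s)=\gamma^3b(s/\gamma)$. Define $W$ by $W(0)=0$ and
$W'(s)=\chi(s)\big(\gamma^2p(s/\gamma)-\gamma s\big)$.

\paragraph{Hidden data.}
Let $e_1,\dots,e_T$ be uniformly random orthonormal vectors in $\R^d$. Write
$s_j=\ip{e_j}{x}$, with the convention $s_0=1$, and let $P_t$ project onto the
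orthogonal complement of $e_1,\dots,e_{t-1}$. Define the gates
\[
a_t(x)=(1-\chi(2s_{t-1}))\,\chi\Big(\frac{\|P_tx\|}{K\gamma}\Big),\qquad
A_t(x)=(1-\chi(4s_{t-1}))\,\chi(16\|P_tx\|).
\]
Then $A_t=1$ on $\operatorname{supp}a_t$, and $A_t$ is supported in the closed set
\[
S_t=\{x:\ |s_{t-1}|\ge1/4,\ \|P_tx\|\le1/8\}.
\]
These sets are disjoint, since $|s_{t'-1}|\le\|P_tx\|$ for $t'>t$.

Let $m=n-1$ and let $c_0$ be a small absolute constant. The keys
$\mu_1,\dots,\mu_T$ are uniform on $[-c_0/\sqrt m,c_0/\sqrt m]^m$, independent of
each other and of the $e_j$. A sample is $\zeta=(\zeta^1,\dots,\zeta^T)$, where
$\zeta^t\in\{\pm c_0/\sqrt m\}^m$ has mean $\mu_t$ and all $Tm$ coordinates are
independent.

\paragraph{The instance.}
Write $y=(\bar y,z)\in\R^m\times\R$ and set
\begin{align}
F(x,y)&=\Phi_0(x)-z,\qquad
\Phi_0(x)=\gamma R^2h\Big(\frac{\|x\|}R\Big)
+\chi\Big(\frac{\|x\|}R\Big)\sum_{j=1}^TW(s_j),\label{eq:F}\\
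G(x,y;\zeta)&=\tfrac12\|y\|^2
-\chi(\|\bar y\|)\sum_{t=1}^TA_t(x)\ip{\zeta^t}{\bar y}
-z\sum_{t=1}^Ta_t(x)\beta(s_t)\Gamma_t,\label{eq:G}\\
\Gamma_t&=\Big(1-\chi\Big(\frac{s_t}w\Big)\Big)\chi\Big(\frac z{s_t}\Big)
+\chi\Big(\frac{s_t}w\Big)\chi\Big(\frac z\delta\Big)
\chi\Big(\frac{\|\bar y-\mu_t\|}\delta\Big).\label{eq:Gamma}
\end{align}
The first summand of $\Gamma_t$ is read as zero when $|s_t|\le w$. Thus
$\Gamma_t$ vanishes on the slab unless $\bar y$ is near the key. At the
lower-level solution, however, the two summands add up to one wherever the term
matters, and the small scales $w$ and $\delta$ disappear from $\Phi$.

\begin{lemma}[Regularity]\label{lem:reg}
The instance satisfies Assumption~\ref{ass}, and $\Phi=\Phi_0-Z$ with
$Z(x)=\sum_ta_t(x)\beta(s_t)$.
\end{lemma}

\begin{lemma}[Location of Local Minima]\label{lem:loc}
Every $\eps$-local minimum of $\Phi$ has $\|x\|<R$ and $|s_T|\ge1$.
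\end{lemma}

\begin{lemma}[Finding a Key]\label{lem:key}
There is an absolute constant $c_1>0$ such that the following holds for
$1\le N\le c_1\delta^{-2}$. If $\bar y$ is computed from $N$ independent copies of
$\zeta^t$ and independent side information, then
$\Pr(\|\bar y-\mu_t\|\le2\delta)\le2^{-m}$.
\end{lemma}

Appendix~\ref{app:lower} proves these lemmas and deduces that each block of $N$
calls reveals at most one new direction.

\section{Escaping Saddle Points with a Tilted Mini-Batch}\label{sec:upper}

We now show that locating $y^*(x)$ to accuracy $\delta$ is the only expensive
step. In this section a call returns only $\nabla F$, $\nabla G$ and a product of
$\nabla^2G$ with a vector.

Let $\hat f,\hat g$ be averages over a batch of $B$ samples. For a \emph{tilt}
$\theta\in\R^n$, define
\[
\Psi(x,\theta)=\hat f(x,\hat y(x,\theta)),\qquad
\hat y(x,\theta)=\argmin_y\{\hat g(x,y)-\ip\theta y\}.
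\]
The function on which iNEON runs in \cite{huang} is $\Psi(\cdot,0)$. We keep the
batch small and use an accurate estimate of $y^*$ to choose the tilt. Let
$L=L(\Lambda)$ be the smoothness constant in Lemma~\ref{lem:smooth}, and set
\begin{equation}\label{eq:upar}
w=\frac{\lambda}{100\Lambda\sqrt d},\qquad
\delta=c\max\Big\{\frac\lambda\nu,\ \Big(\frac{\lambda w^2}\nu\Big)^{1/3},\
(\lambda w^2)^{1/2}\Big\},\qquad B=\lceil C(n/\eps)^C\log(2d)\rceil .
\end{equation}
Then $\delta^{-2}\asymp\cN(d)$. Let $b_0=0$ and let $b_1,\dots,b_n$ be the
standard basis of $\R^n$.

\begin{algorithm}[ht]
\caption{Tilted AID}\label{alg}
\begin{algorithmic}[1]
\STATE Set $x=0$ and repeat the following steps.
\STATE Using a fresh batch, compute $g_x$ with
$\|g_x-\nabla\Phi(x)\|\le\eps/100$.
\STATE If $\|g_x\|>\eps/2$, set $x\gets x-\frac{\eps}{2L}g_x/\|g_x\|$ and go to
step 2.
\STATE Draw a fresh batch of size $B$ and independent
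$u_0,\dots,u_B\sim N(0,w^2I_d)$.
\STATE Obtain $\tilde y$ within $\delta$ of $y^*(x+u_0)$ from
Lemma~\ref{lem:track}. Set $\hat\theta=\nabla_y\hat g(x+u_0,\tilde y)$.
\STATE For $1\le l\le B$ and each node
$\theta=\hat\theta+\frac\delta n(b_i+b_j)$, $0\le i\le j\le n$, compute
$\nabla_x\Psi(x+u_l,\theta)-\nabla_x\Psi(x+u_l,\hat\theta)$ to accuracy
$\delta/B$. Let $\cV$ be the span of the results, $U$ an orthonormal basis matrix
of $\cV$, and $\Pi=I-UU^\top$.
\STATE From differences of fresh gradient estimates, compute $Y$ with
$\|Y-\nabla^2\Phi(x)U\|\le\lambda/100$.
\STATE With $M=\frac1B\sum_{l=1}^B\nabla_x^2\Psi(x+u_l,\hat\theta)$, define
implicitly
\[
\hat H=\Pi M\Pi+YU^\top+UY^\top-\tfrac12U(U^\top Y+Y^\top U)U^\top.
\]
\STATE Run the power method on $I-\hat H/(2L)$ to get a unit vector $a$. Estimate
$a^\top\hat Ha$ to accuracy $\lambda/100$. If the estimate exceeds $-\lambda/2$,
\textbf{return} $x$.
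\STATE Choose the sign of $a$ so that $\ip{g_x}a\le0$, and set
$x\gets x+\frac{\lambda}{4\Lambda}a$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

\begin{theorem}[\textbf{Convergence of Tilted AID}]\label{thm:upper}
Under Assumption~\ref{ass}, with probability at least $2/3$, Algorithm~\ref{alg}
returns an $\eps$-local minimum within $\tO(\cN(d)/\eps+(n/\eps)^C)$ calls.
\end{theorem}

Since $\cN(d)\ge\min\{\nu^2,d\}$, Corollary~\ref{cor:lower} now gives the exact
exponents.

\begin{corollary}
Let $\eps\le c$, $n\ge18\log d$ and $\min\{\nu^2,d\}\ge(n/\eps)^C$. For the oracle
of either section, the complexity of finding an $\eps$-local minimum under
Assumption~\ref{ass} is
\[
\tilde\Theta\big(\eps^{-2}\min\{\nu^2,\ (\nu d)^{2/3},\ d\eps^{-1/2}\}\big).
\]
\end{corollary}

The exponents of $\nu$ and $d$ in the two outer regimes remain optimal when $n$ is
large.

\begin{proposition}\label{prop:alln}
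For every $n$, an $\eps$-local minimum can be found with probability $2/3$ in
$\tO(\nu^2\eps^{-2}+\eps^{-C})$ calls, and also in $\tO(d\eps^{-C})$ calls.
\end{proposition}

\subsection{Proof sketch}

The first lemma combines a warm-started inner loop with the SPIDER estimator
\cite{spider}. It accounts for the whole leading term.

\begin{lemma}[Tracking the Lower-Level Solution]\label{lem:track}
Let at most $J$ points $x^1,x^2,\dots$ be chosen adaptively, with
$\|x^1\|+\sum_j\|x^{j+1}-x^j\|\le\mathcal L$, and let $\delta\le1$. With
probability $0.99$, one can answer every $x^j$ with a point within $\delta$ of
$y^*(x^j)$, using $O((1+\mathcal L+J\delta)\delta^{-2})$ calls up to a power of
$\log((2+J+\mathcal L)/\delta)$.
\end{lemma}

Fix $x$, let $u\sim N(0,w^2I_d)$, and define
\[
\xi(x')=\nabla_y\hat g(x',y^*(x')),\qquad \theta^\circ=\E_u\xi(x+u),\qquad
\cM(\theta)=\E_u\nabla_x^2\Psi(x+u,\theta).
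\]
At the tilt $\theta^\circ$, a small batch has the right smoothed Hessian for every
value of $\nu$.

\begin{lemma}[The Correct Tilt]\label{lem:tilt}
With expectation over the batch and $u$,
\[
\E\|\cM(\theta^\circ)-\E_u\nabla^2\Phi(x+u)\|\le Cn\sqrt{\log(2d)/B},\qquad
\E\|\xi(x+u)-\theta^\circ\|^2\le Cnw^2/B .
\]
\end{lemma}

We know $\theta^\circ$ only up to $O(\delta)$, and this error can change $\cM$ by
much more than $\lambda$. The change is small outside the low-dimensional space
$\cV$, on which step 7 measures the Hessian directly.

\begin{lemma}[The Sensitive Subspace]\label{lem:sub}
Fix the batch and $\hat\theta$, and let $\alpha\in(0,1)$. If
$B\ge C(n/(\alpha\eps))^C$, then with probability at least $1-\alpha$,
\[
\|\Pi(\cM(\theta)-\cM(\hat\theta))\Pi\|\le\lambda/100
\qquad\text{for all }\|\theta-\hat\theta\|\le2\Lambda\delta .
\]
\end{lemma}

Every step of length $r$ decreases $\Phi$ by $\Omega(\eps r)$. The path therefore
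has length $O(1/\eps)$, and tracking costs $\tO(\eps^{-1}\delta^{-2})$.

\section{Conclusion}

In stochastic bilevel optimization, third-order smoothness controls how much an
error in $y^*(x)$ can alter the observed curvature. Smoothness of $\Phi$ does not
control this. The polylogarithmic dimension dependence of \cite{huang} therefore
does not survive the removal of their third-order assumption, and the optimal
dependence becomes linear. We have not optimized the dependence on the condition
number. The exact power of $\eps$ also remains open when $\nu>\sqrt d$ and $n$ is
comparable to $d$.

\appendix

\section{Preliminaries}

This appendix is used only for the upper bounds.

\begin{lemma}\label{lem:smooth}
There is $L=L(\Lambda)\ge\Lambda$ such that the first and second derivatives of
$y^*$, $\Phi$ and $\Psi$ have norm at most $L$, and $\nabla^2\Psi$ is
$L\nu$-Lipschitz. For $\Psi$ these bounds are joint in $(x,\theta)$ and hold for
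every batch.
\end{lemma}

This is \cite[Lemmas A.2 and 2.4, with the proof of the latter]{huang}, whose
Hessian Lipschitz constant is affine in $\nu$. For $\Psi$, apply those results to
$\hat f$ and $\hat g-\ip\theta y$, with upper variable $(x,\theta)$.

Both subproblems of AID are strongly convex with bounded condition number. Hence
$\nabla_x\Psi(x,\theta)$ can be computed to accuracy $\tau$ with
\begin{equation}\label{eq:cost}
O\big(B\log\big(2+(1+\|\nabla_y\hat g(x,0)\|+\|\theta\|)/\tau\big)\big)
\end{equation}
calls. A difference quotient with step $\tau/(L\nu)$ gives the product of
$\nabla_x^2\Psi$ with a unit vector to accuracy $\tau$, at the same cost up to a
factor logarithmic in $\nu$.

We use the following standard facts.
\begin{itemize}
\item \emph{Gaussian identities.} Let $u\sim N(0,w^2I)$, let $a$ be a unit vector,
and let $\varphi\in C^2$ have a bounded Hessian. Integration by parts gives
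\begin{equation}\label{eq:stein}
a^\top\E[\nabla^2\varphi(u)]a
=w^{-2}\E[\ip{\nabla\varphi(u)}a\ip ua]
=w^{-2}\E\big[\varphi(u)\big(\ip ua^2/w^2-1\big)\big].
\end{equation}
For a $C$-Lipschitz map $\psi:\R^d\to\R^n$, the Gaussian Poincar\'e and
concentration inequalities, applied to each coordinate, give
\begin{equation}\label{eq:poincare}
\|\psi-\E\psi\|_{L^2}^2\le w^2\E\|\nabla\psi\|_F^2,\qquad
\|\psi-\E\psi\|_{L^4}\le Cw\sqrt n.
\end{equation}
\item \emph{Matrix Hoeffding} \cite{tropp}. The mean of $B$ independent centered
symmetric $k\times k$ matrices of norm at most $C$ has expected norm at most
$C\sqrt{\log(2k)/B}$.
\item \emph{Vector Bernstein} \cite[Theorem 3.4]{pinelis}. Suppose a Euclidean
martingale starts at zero, has increments of norm at most $a$, and has conditional
second moments summing to at most $\sigma^2$. Its norm ever exceeds $r$ with
probability at most $2\exp(-r^2/(2\sigma^2+2ar/3))$.
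\item \emph{Median of means} \cite{minsker}. For $\tau\le1$, the mean of a random
vector of variance at most $\Lambda^2$ can be estimated to accuracy $\tau$, with
probability $1-\alpha$, from $O(\tau^{-2}\log(2/\alpha))$ samples.
\end{itemize}

\begin{lemma}\label{lem:batch}
For fixed $x$ and a fresh batch of size $B$,
\[
\E\|\nabla_x\Psi(x,0)-\nabla\Phi(x)\|^2\le\frac CB,\qquad
\E\|\nabla_x^2\Psi(x,\xi(x))-\nabla^2\Phi(x)\|\le C\sqrt{\frac{\log(d+n)}B},
\]
where $\nabla_x$ acts on the first argument only.
\end{lemma}

\begin{proof}
We have $\E\|\xi(x)\|^2\le\Lambda^2/B$, so in the first bound we may replace the
tilt $0$ by $\xi(x)$. At that tilt, $\hat y=y^*(x)$. All batch derivatives are thus
evaluated at the deterministic point $(x,y^*(x))$. Let $\hat v$ be the batch
version of $v$ in \eqref{eq:aid}. Then
\[
\hat v-v=(\nabla_y^2\hat g)^{-1}[\nabla_y\hat f-\nabla_y^2\hat g\,v],\qquad
\nabla_x\Psi-\nabla\Phi=[\nabla_x\hat f-\nabla^2_{xy}\hat g\,v-\nabla\Phi]
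-\nabla^2_{xy}\hat g\,(\hat v-v).
\]
Both brackets are means of $B$ independent bounded centered vectors. This proves
the first bound.

Freeze $v$. The function $f-\ip v{\nabla_yg}$ equals $\Phi$ on the graph of $y^*$,
and its $y$-gradient vanishes at $(x,y^*(x))$. Therefore
\[
\nabla^2\Phi(x)=\mathsf J^\top\big(\nabla^2f-\nabla^2\ip v{\nabla_yg}\big)\mathsf J,
\qquad
\mathsf J=\begin{pmatrix}I\\-(\nabla^2_yg)^{-1}\nabla^2_{yx}g\end{pmatrix}.
\]
The same formula with hats gives $\nabla^2_x\Psi(x,\xi(x))$. Replacing $\hat v$ by
$v$ in it costs at most $C\|\hat v-v\|$. Now apply matrix Hoeffding to
$\nabla^2\hat f$, $\nabla^2\hat g$ and $\nabla^2\ip v{\nabla_y\hat g}$.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:lower}}\label{app:lower}

The parameters are those of Section~\ref{sec:construction}. Constants in the
proofs of the three lemmas are absolute. We fix $K$ and $c_0$ first, then
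$\Lambda_0$, and finally take $\gamma$ small.

\subsection{Proof of Lemma~\ref{lem:reg}}

\emph{Upper level.} The function $W$ is even and nonpositive, and vanishes on
$[-\gamma,\gamma]$. It satisfies $|W|,|W'|,|W''|\le C\gamma$ and $|W'''|\le C$.
Since the $e_j$ are orthonormal and $T\le\gamma^{-2}$, the function $\sum_jW(s_j)$
and its first three derivatives are bounded by $C/\gamma$, $C$, $C\gamma$ and $C$.
The $k$th derivative of $\chi(\|x\|/R)$ is $O(\gamma^k)$, and that of
$\gamma R^2h(\|x\|/R)$ is $O(\gamma R^{2-k})$ for $1\le k\le3$. So the first three
derivatives of $\Phi_0$ are $O(1)$.

Also $\|\nabla^ka_t\|\le C\gamma^{-k}$ for $k\le4$. The supports are disjoint, so
\begin{equation}\label{eq:Z}
\|\nabla^kZ\|\le C\gamma^{3-k}\qquad(0\le k\le3),
\end{equation}
with $C$ independent of $K$.

\emph{Lower level.} Near any point, at most one index $t$ contributes to
\eqref{eq:G}. The noise term has derivatives of orders one to four bounded by
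$Cc_0$. This gives the variance bound. Split the last term of \eqref{eq:G} as
$G_1+G_2$, following the two summands of \eqref{eq:Gamma}, and write $s=s_t$.

On the support of $G_1$ we have $w\le|s|\le2K\gamma$ and $|z|\le2|s|$. The factors
$z$ and $\beta(s)$ are $O(|s|)$ and $O(\gamma s^2)$, and the other factors are at
most one. Each differentiation of a factor multiplies its bound by $O(1/|s|)$.

On the support of $G_2$ we have $|s|\le2w$ and $|z|\le2\delta$. The factors $z$ and
$\beta(s)$ are $O(\delta)$ and $O(\gamma w^2)$. Each differentiation costs
$O(1/\delta)$, because $\delta\le w\le\gamma$. Consequently
\[
\|\nabla^kG_1\|\le C\gamma|s|^{3-k},\qquad
\|\nabla^kG_2\|\le C\gamma w^2\delta^{1-k}\qquad(k\le4).
\]
The choices of $w$ and $\delta$ give $\gamma/w\le\nu'$, $\gamma w^2\le\delta^2$ and
$\gamma w^2\le\nu'\delta^3$. Hence the second, third and fourth derivatives of
$G_1+G_2$ are $O(\gamma)$, $O(1)$ and $O(\nu')$. For small $c_0$ and $\gamma$ we
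obtain $\nabla_y^2G\succeq I/2$. This proves (i)--(iii) once $\Lambda_0$ is large.

\emph{The solution.} We claim that
\[
y^*(x)=(\bar y^*,z^*)=\Big(\sum_tA_t(x)\mu_t,\ Z(x)\Big).
\]
Since $\|\bar y^*\|\le c_0<1$, we have $\chi(\|\bar y\|)=1$ near $\bar y^*$.
Suppose that $a_t(x)\beta(s_t)\ne0$. Then $\bar y^*=\mu_t$ and
$0<z^*\le\gamma s_t^2<|s_t|$. If also $\chi(s_t/w)\ne0$, then
$z^*\le4\gamma w^2\le4\delta^2<\delta$. So $\Gamma_t=1$ for $y$ near
$(\bar y^*,z^*)$.

Whether or not such a $t$ exists, near this point we therefore have
\[
g(x,y)=\tfrac12\|y\|^2-\ip{\bar y^*}{\bar y}-z^*z.
\]
Its $y$-gradient vanishes there, and strong convexity proves the claim. Thus
$\Phi=\Phi_0-Z$ and $\|y^*(0)\|\le1$. Condition (v) follows from \eqref{eq:Z}.

\emph{The gap.} For $\|x\|\ge R$, the first term of $\Phi_0$ has radial derivative
at least $\gamma R=K$. Differentiating the cutoff in \eqref{eq:F} gives a
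nonnegative term, since $\chi'\le0$ there and $W\le0$. The remaining terms of
$\nabla\Phi$ are bounded independently of $K$. For large $K$, therefore,
\begin{equation}\label{eq:radial}
\ip{\nabla\Phi(x)}{x/\|x\|}\ge1\qquad(\|x\|\ge R).
\end{equation}
Let $x_\perp$ be the component of $x$ orthogonal to all $e_j$. For $\|x\|\le R$,
\begin{equation}\label{eq:inside}
\Phi_0(x)=\tfrac\gamma2\|x_\perp\|^2+\sum_j\big(\tfrac\gamma2s_j^2+W(s_j)\big).
\end{equation}
Each summand is even, vanishes at zero, and has derivative
$\chi(s)\gamma^2p(s/\gamma)+(1-\chi(s))\gamma s$. It is thus at least $-4\gamma^2$.
We conclude that $\inf\Phi\ge-4-64\gamma^3$, while $\Phi(0)=0$. \qed

\subsection{Proof of Lemma~\ref{lem:loc}}

Let $x$ be an $\eps$-local minimum. Then $\|\nabla\Phi(x)\|\le\gamma^2/4$ and
$\nabla^2\Phi(x)\succeq-\frac\gamma4I$. By \eqref{eq:radial}, $\|x\|<R$. Suppose
that $|s_T|<1$, and let $t\ge1$ be the least index with $|s_j|<1$ for all $j\ge t$.
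Then $|s_{t-1}|\ge1$.

For $t'<t$ we have $\|P_{t'}x\|\ge1$, so $x\notin\operatorname{supp}a_{t'}$. If
$x\in\operatorname{supp}a_{t'}$ for some $t'>t$, then $1/2\le|s_{t'-1}|<1$. The
derivative of $\Phi_0$ along $e_{t'-1}$ then has absolute value $2\gamma^2$. That
of $Z$ is $O(\gamma^3)$, since only the factor $1-\chi(2s_{t'-1})$ is
differentiated. This contradicts the gradient bound. So only the term $t$ of $Z$
can be nonzero near $x$.

Restrict $\Phi$ to $x+\operatorname{range}P_t$, and use the variable
$q=P_tx/\gamma$ with coordinates $q_j=\ip{e_j}q$. By \eqref{eq:inside}, locally
$\Phi=\text{const}+\gamma^3\phi(q)$, where
\[
\phi(q)=\tfrac12\|q_\perp\|^2+\sum_{j\ge t}\int_0^{q_j}p
\;-\;\chi(\|q\|/K)\,b(q_t).
\]
At our point, $\|\nabla\phi\|\le1/4$ and $\nabla^2\phi\succeq-I/4$.

Let $q'=q-q_te_t$. The first two derivatives of the last term of $\phi$ with
respect to $q'$ have norm at most $C/K\le1/4$. Hence
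\[
\|q_\perp\|^2+\sum_{j>t}p(q_j)^2\le\tfrac14,\qquad p'(q_j)\ge-\tfrac12\quad(j>t).
\]
Now $p'=-1$ on $[2,4]$, and $|p|\ge1$ on $[1,2]\cup[4,\infty)$. So $|q_j|<1$ and
$p(q_j)=q_j$ for $j>t$. It follows that $\|q'\|\le1/2$.

By symmetry assume $q_t\ge0$. If $q_t>4$, then
$\partial_t\phi\le-1+C/K\le-3/4$, a contradiction. If $q_t\le4$, the cutoff equals
one nearby, and $\partial_t\phi=p(q_t)-2q_t\le-q_t$. This forces $q_t\le1/4$. But
there $\partial_t^2\phi=-1$, again a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:key}}

The vector $k\in\{0,\dots,N\}^m$ of counts of positive signs is sufficient for
$\mu_t$. After conditioning on all other randomness, we may assume that $\bar y$ is
a function of $k$. A ball of radius $2\delta$ has volume at most
$(2\delta\sqrt{2\pi e/m})^m$, and the cube of keys has volume $(2c_0/\sqrt m)^m$.
Bounding each likelihood by its maximum gives
\[
\Pr(\|\bar y-\mu_t\|\le2\delta)\le
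\Big(\frac{\sqrt{2\pi e}\,\delta}{c_0}\Big)^m
\Big(\sum_{j=0}^N\max_{0\le r\le1}\binom Njr^j(1-r)^{N-j}\Big)^m .
\]
The inner sum is Shtarkov's sum \cite{shtarkov}. By Stirling's formula it is at
most $2+\sum_{0<j<N}\sqrt{N/(j(N-j))}\le C\sqrt N$. The probability is therefore at
most $(C\delta\sqrt N)^m$, which is at most $2^{-m}$ for small $c_1$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $N=\lfloor c_1\delta^{-2}\rfloor\ge1$. By \eqref{eq:par},
$N\asymp\cN(D)$ and $TN\asymp\cN(D)/\eps$. We assign a \emph{stage} to every call.
In case (a) there are at most $TN$ calls. The $i$th has stage $\lceil i/N\rceil$,
and the output has stage $T$. In case (b), all calls and the output have stage $1$.
In both cases a stage uses at most $N$ distinct samples.

\emph{A simulated run.} Answer each call of stage $\tau$ with truncated functions.
In \eqref{eq:F}, keep only the terms $j<\tau$ of the sum. In \eqref{eq:G}, keep the
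terms $t\le\tau$ of the noise sum and the terms $t<\tau$ of the last sum. These
functions depend on the directions only through $e_1,\dots,e_{\tau-1}$.

Consider the following event: every point of every stage $\tau$ in the simulated
run satisfies
\begin{equation}\label{eq:good}
|s_j|\le\eta\|P_\tau x\|\quad\text{for all }j\ge\tau,
\qquad\text{and}\qquad\|\bar y-\mu_\tau\|>2\delta .
\end{equation}
For the output we require only the first condition.

Condition on the algorithm's seed, the keys, the samples and
$e_1,\dots,e_{\tau-1}$. The point is then fixed, and each $e_j$ with $j\ge\tau$ is
uniform on the unit sphere of a space of dimension at least $d/2$. The first
condition fails for a given $j$ with probability at most
$2e^{-d\eta^2/4}=2Q^{-9}$.

Before stage $\tau$, the simulated run involves neither $\mu_\tau$ nor any
$\zeta_i^\tau$. During stage $\tau$ it depends on $\mu_\tau$ only through at most
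$N$ of the vectors $\zeta_i^\tau$. Given $\mu_\tau$, these vectors are i.i.d.\ and
independent of all other data. Each newly read vector is thus a fresh draw, even if
its index was used in an earlier stage, and rereading it gives nothing new. By
Lemma~\ref{lem:key}, the second condition fails for a given call with probability
at most $2^{-m}\le Q^{-3}$.

So the event fails with probability at most $2(Q+1)TQ^{-9}+Q^{-2}\le1/Q$.

\emph{Agreement with the true run.} Under \eqref{eq:good}, each omitted term
vanishes in a neighborhood of the query.
\begin{itemize}
\item Consider $W(s_j)$ with $j\ge\tau$. If $\|x\|\le2R$, then
$|s_j|\le2R\eta<\gamma$, so $W(s_j)$ vanishes nearby. If $\|x\|>2R$, the cutoff in
\eqref{eq:F} vanishes nearby.
\item Let $t>\tau$. Then
$\|P_tx\|^2\ge(1-T\eta^2)\|P_\tau x\|^2\ge\|P_\tau x\|^2/4$. If
$\|P_tx\|\le1/8$, this gives $|s_{t-1}|\le\eta/4<1/4$. So $x\notin S_t$, and both
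$A_t$ and $a_t$ vanish nearby.
\item Consider the term $t=\tau$ of the last sum in \eqref{eq:G}. If
$x\in\operatorname{supp}a_\tau$, then $|s_\tau|\le2K\gamma\eta<w$. Together with
$\|\bar y-\mu_\tau\|>2\delta$, this makes both summands of $\Gamma_\tau$ vanish
nearby.
\end{itemize}
By induction on the calls, the true and simulated runs coincide on this event.
Their output has either $\|x\|\ge R$ or $|s_T|\le\eta R<1$. By
Lemma~\ref{lem:loc}, it is not an $\eps$-local minimum. \qed

\section{Proofs of Results in Section~\ref{sec:upper}}

From now on, $w$ and $\delta$ are as in Section~\ref{sec:upper}.

\subsection{Proof of Lemma~\ref{lem:track}}

Let $\iota=\log((2+J+\mathcal L)/\delta)$ and $\delta'=\delta/(2\Lambda)$. On
receiving $x^j$, start from the previous answer, or from $0$ if $j=1$. Take
$C\iota$ steps $y\gets y-\hat s/\Lambda$, where $\hat s$ estimates
$\nabla_yg(x^j,y)$.

Suppose all estimates have error at most $\delta'$. Each step then satisfies
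\[
\|y^+-y^*(x^j)\|\le(1-\Lambda^{-2})\|y-y^*(x^j)\|+\delta'/\Lambda,
\]
and has length at most $\|y-y^*(x^j)\|+\delta'$. The initial distance is at most
$L\|x^j-x^{j-1}\|+\delta$, or $\Lambda+L\|x^1\|$ for $j=1$. So the final distance is
at most $\delta$. The points $q_1,q_2,\dots\in\R^{d+n}$ at which estimates are needed
number $O(J\iota)$, and they form a path of length
$\mathcal L'=O(1+\mathcal L+J\delta\iota)$.

It remains to produce the estimates. Put $r_i=\|q_i-q_{i-1}\|$ and
$S=C\iota\delta^{-2}$. At $q_1$, and whenever the length traveled since the last
restart exceeds one, restart with a median-of-means estimate from $O(S)$ fresh
samples. At any other point, add to the previous estimate the mean of
$\nabla_yG(q_i;\zeta)-\nabla_yG(q_{i-1};\zeta)$ over $\lceil r_iS\rceil$ fresh
samples.

Between restarts, the added error is a martingale indexed by individual samples.
Its increments have norm at most $2\Lambda/S$. Their conditional second moments sum
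to at most $\sum_i4\Lambda^2r_i/S\le4\Lambda^2/S$. The vector Bernstein inequality
and a union bound show that, with probability $0.99$, all restart errors and all
martingale errors are at most $\delta'/2$.

There are at most $1+\mathcal L'$ restarts. The total cost is
$O((1+\mathcal L')S+J\iota)$, which is within the stated bound. \qed

\subsection{Proof of Lemma~\ref{lem:tilt}}

The maps $x'\mapsto F(x',y^*(x');\zeta)$ and
$x'\mapsto\nabla_yG(x',y^*(x');\zeta)$ have first and second derivatives bounded by
$C$, independently of $\nu$. Their expectations are $\Phi$ and $0$. Their batch
means are $\tilde\Phi(x'):=\hat f(x',y^*(x'))$ and $\xi(x')$.

In particular, $\E\|\nabla\xi(x')\|_F^2\le Cn/B$. Put
$\tilde\xi(u)=\xi(x+u)-\theta^\circ$. Then \eqref{eq:poincare} gives the second
assertion, $\E\|\tilde\xi\|^2\le Cnw^2/B$.

For the first assertion, note that $\hat y(x',\xi(x'))=y^*(x')$, and so
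\[
\Psi(x',\xi(x'))=\tilde\Phi(x')\qquad\text{for all }x'.
\]
Let $\psi(u)=\nabla_\theta\Psi(x+u,\theta^\circ)$ and $\bar\psi=\E_u\psi$. The map
$\psi$ is $L$-Lipschitz and bounded by $L$. Expanding the identity in the second
argument around $\theta^\circ$ yields
\[
\Psi(x+u,\theta^\circ)=\tilde\Phi(x+u)-\ip{\bar\psi}{\tilde\xi(u)}+r(u),\qquad
|r|\le\big(\|\psi-\bar\psi\|+L\|\tilde\xi\|\big)\|\tilde\xi\|.
\]
Apply $\E_u\nabla_u^2$ to the three terms, and then take expectations of norms over
the batch.

By matrix Hoeffding, the first term differs from $\E_u\nabla^2\Phi(x+u)$ by at most
$C\sqrt{\log(2d)/B}$ in expectation. The second has norm at most
$L\sum_{j=1}^n\|\E_u\nabla^2\xi_j(x+u)\|$, whose expectation is at most
$Cn\sqrt{\log(2d)/B}$.

The remainder $r$ is a combination of functions with bounded Hessians. So the last
expression in \eqref{eq:stein}, H\"older's inequality with exponents $4,2,4$, and
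\eqref{eq:poincare} give
\[
\|\E_u\nabla^2r\|\le Cw^{-2}\cdot w\sqrt n\cdot\|\tilde\xi\|_{L^2}.
\]
The expectation of the right side is at most $Cn/\sqrt B$. \qed

\subsection{Proof of Lemma~\ref{lem:sub}}

The map $\cM$ is $L\nu$-Lipschitz. This proves the lemma if the maximum in
\eqref{eq:upar} is $\lambda/\nu$ and $c$ is small. Otherwise $\lambda/\nu<w$, and
hence $\delta\le w$.

For a node $\theta$, let
$\Delta_\theta(u)=\nabla_x\Psi(x+u,\theta)-\nabla_x\Psi(x+u,\hat\theta)$. Its norm is
at most $2L\delta$, so
\[
\E\Big\|\frac1B\sum_{l=1}^B\Delta_\theta(u_l)\Delta_\theta(u_l)^\top
-\E_u\Delta_\theta\Delta_\theta^\top\Big\|_F\le\frac{C\delta^2}{\sqrt B}.
\]
With probability $1-\alpha$, this error is at most $Cn^2\delta^2/(\alpha\sqrt B)$ at
all nodes. Work on that event.

Take any unit vector $a\perp\cV$, and put
$\varphi(\theta)=a^\top(\cM(\theta)-\cM(\hat\theta))a$. By the definition of $\cV$,
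$|\ip{\Delta_\theta(u_l)}a|\le\delta/B$. The middle expression in \eqref{eq:stein}
and the Cauchy--Schwarz inequality give, at every node,
\[
|\varphi(\theta)|\le w^{-1}\big(\E_u\ip{\Delta_\theta}a^2\big)^{1/2}
\le\tau:=Cn\alpha^{-1/2}B^{-1/4}.
\]

We extend this bound from the nodes to the ball. By the last expression in
\eqref{eq:stein} and Lemma~\ref{lem:smooth}, $\nabla^k\varphi$ is $L_k$-Lipschitz for
$k=1,2$, where
\[
L_1=C/w^2,\qquad L_2=C\nu/w^2 .
\]
Let $\varphi_k$ be the Taylor polynomial of $\varphi$ of degree $k$ at $\hat\theta$.
At the nodes, $|\varphi_k|\le\tau':=\tau+8L_k(\delta/n)^{k+1}$. Finite differences
over the nodes recover its coefficients, so those of degree $i$ are at most
$C\tau'(n/\delta)^i$.

If $\|\theta-\hat\theta\|\le2\Lambda\delta$, then
$\|\theta-\hat\theta\|_1\le C\sqrt n\,\delta$, and thus
$|\varphi_k(\theta)|\le C\tau'n^{3k/2}$. Since $3k/2\le k+1$, adding the Taylor
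remainder gives
\[
|\varphi(\theta)|\le Cn^3\tau+CL_k\delta^{k+1}.
\]
Take $k=1$ if $\delta=c(\lambda w^2)^{1/2}$, and $k=2$ if
$\delta=c(\lambda w^2/\nu)^{1/3}$. The last term is then at most $Cc^2\lambda$, with
$C$ independent of $c$. Both terms are at most $\lambda/200$ for small $c$ and the
stated $B$. Taking the supremum over $a$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\alpha=c\eps^2$. In each iteration we use a bounded number of events, each of
conditional failure probability at most $\alpha$. Bounds in expectation are turned
into such events by Markov's inequality. Call a cost \emph{small} if it is
$\tO((n/\eps)^C)$.

\emph{Steps 2 and 7.} By Lemma~\ref{lem:batch}, a fresh batch of size
$C/(\alpha'\tau^2)$ estimates $\nabla\Phi$ at a given point to accuracy $\tau$, with
probability $1-\alpha'$. So step 2 has small cost.

By Assumption~\ref{ass}(v), a difference quotient with step $\tau/\Lambda$ and
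gradient errors $\tau^2/(4\Lambda)$ gives the product of $\nabla^2\Phi(x)$ with a
unit vector to accuracy $\tau$. We have $\dim\cV\le k_0:=(n+1)^2B$. Taking
$\tau=\lambda/(100\sqrt{k_0})$ and $\alpha'=\alpha/(2k_0)$ implements step 7 at small
cost.

\emph{Accuracy of $\hat H$.} Write $H=\nabla^2\Phi(x)$, and suppose the tracker
succeeds. Then $\|\hat\theta-\xi(x+u_0)\|\le\Lambda\delta$. Since
$\delta\ge c\sqrt\lambda\,w$, Lemma~\ref{lem:tilt} gives
$\|\xi(x+u_0)-\theta^\circ\|\le\delta$ with probability $1-\alpha$. Thus
$\|\hat\theta-\theta^\circ\|\le2\Lambda\delta$.

Consider the four quantities
\begin{gather*}
\|M-\cM(\hat\theta)\|,\qquad \|\Pi(\cM(\hat\theta)-\cM(\theta^\circ))\Pi\|,\\
\|\cM(\theta^\circ)-\E_u\nabla^2\Phi(x+u)\|,\qquad \|\E_u\nabla^2\Phi(x+u)-H\|.
\end{gather*}
The vectors $u_1,\dots,u_B$ are independent of the batch and $\hat\theta$. So the
first three quantities are at most $\lambda/100$, each with probability $1-\alpha$,
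by matrix Hoeffding, Lemma~\ref{lem:sub} and Lemma~\ref{lem:tilt}. The fourth is at
most $\Lambda w\sqrt d=\lambda/100$.

The formula in step 8 returns exactly $H$ when $M=H$ and $Y=HU$. Consequently
\begin{equation}\label{eq:Hhat}
\|\hat H-H\|\le\|\Pi(M-H)\Pi\|+3\|Y-HU\|\le\lambda/8 .
\end{equation}

\emph{The power method.} Suppose that $\lambda_{\min}(H)<-\lambda$. The matrix
$A=I-\hat H/(2L)$ is then positive semidefinite, with top eigenvalue $\sigma\ge1$.
A uniformly random unit vector $a_0$ has overlap at least $\alpha/\sqrt d$ with a
fixed top eigenvector, with probability $1-\alpha$. For $k=\tO(1/\lambda)$, the
Rayleigh quotient of $\hat H$ at $A^ka_0$ is therefore at most
$\lambda_{\min}(\hat H)+\lambda/16$.

Let each product with $A$ have error at most $\tau\le1/k$ times the norm of its
input. The computed iterate is within $2k\tau\sigma^k$ of $A^ka_0$, whose norm is at
least $\alpha\sigma^k/\sqrt d$. With $\tau=c\alpha\lambda/(k\sqrt d)$ we obtain
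$a^\top\hat Ha\le-3\lambda/4$, so step 9 does not return. Any returned point thus has
$\lambda_{\min}(H)\ge-\lambda$. By steps 2 and 3, it is an $\eps$-local minimum.

\emph{Descent.} A gradient step has length $r=\eps/(2L)$ and decreases $\Phi$ by at
least $r(0.49\eps-Lr/2)\ge r\eps/100$. If step 10 is reached, \eqref{eq:Hhat} gives
$a^\top Ha\le-\lambda/4$. That step has length $r=\lambda/(4\Lambda)$ and decreases
$\Phi$ by at least
\[
\frac{\lambda r^2}8-\frac{\Lambda r^3}6-\frac{r\eps}{100}
=r\Big(\frac\eps{48}-\frac\eps{100}\Big)\ge\frac{r\eps}{100}.
\]
So the path has length at most $100\Lambda/\eps$. There are $O(\eps^{-2})$
iterations, and $J=O(\eps^{-3/2})$ of them reach step 4. By the choice of $\alpha$,
the events used in these iterations fail with total probability at most $0.1$.

\emph{Cost.} Since $\E\|u_0\|\le\lambda$, the norms of the first $J$ perturbations
$u_0$ sum to $O(1/\eps)$ with probability $0.99$. Also $J\delta=O(1/\eps)$.
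Lemma~\ref{lem:track} therefore applies with $\mathcal L=O(1/\eps)$, and tracking
costs
\[
\tO(\eps^{-1}\delta^{-2})=\tO(\cN(d)/\eps).
\]
All other work consists of a small number of AID evaluations on batches of small
size. Their accuracies are inverse polynomial in $dn\nu/\eps$. Their starting
residuals in \eqref{eq:cost} are polynomially bounded with probability $0.99$, by
Markov's inequality, Assumption~\ref{ass}(iv) and $\|x\|=O(1/\eps)$. This work
therefore has small cost. The total failure probability is below $1/3$. \qed

\subsection{Proof of Proposition~\ref{prop:alln}}

The preceding proof uses steps 4--8 only to obtain \eqref{eq:Hhat}, and the
gradient bound in Lemma~\ref{lem:batch} does not depend on $n$. We replace those
steps in two ways.

For the first bound, track $y^*(x)$ to accuracy $\delta=c\lambda/\nu$. Draw a fresh
batch of size $\tO(\eps^{-C})$, and put
\[
\hat\theta=\nabla_y\hat g(x,\tilde y),\qquad \hat H=\nabla^2_x\Psi(x,\hat\theta).
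\]
Then $\|\hat H-\nabla_x^2\Psi(x,\xi(x))\|\le L\nu\Lambda\delta\le\lambda/16$.
Lemma~\ref{lem:batch} gives \eqref{eq:Hhat} with probability $1-\alpha$. Tracking
costs $\tO(\nu^2\eps^{-2})$, and the rest costs $\tO(\eps^{-C})$.

For the second bound, use no tracker and a batch of size
$B=\lceil Cd\eps^{-C}\rceil$. The middle expression in \eqref{eq:stein} and
Lemma~\ref{lem:batch} give
\[
\E\|\cM(0)-\E_u\nabla^2\Phi(x+u)\|\le\frac{C}{w\sqrt B}\le\frac{\alpha\lambda}{100}.
\]
Let $\hat H$ be the mean of $\nabla_x^2\Psi(x+u_l,0)$ over $\tO(\eps^{-C})$
independent vectors $u_l\sim N(0,w^2I_d)$. Matrix Hoeffding and
$\Lambda w\sqrt d=\lambda/100$ give \eqref{eq:Hhat} with probability $1-2\alpha$. The
total cost is $\tO(d\eps^{-C})$. \qed

\end{document}
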